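\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Loc}{\mathrm{Loc}}

\begin{document}

\title{Local Outlier Factor Detection without QRAM:\\ A Nearly Tight Gate--Qubit Tradeoff for Black-Box Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local outlier factor (LOF) is a standard score for unsupervised anomaly detection. The quantum LOF algorithm of Guo et al.\ takes time about $m^{3/2}$ on $m$ points, provided that a quantum random access memory (QRAM) makes data access almost free. We study the problem when there is no QRAM and every gate is counted, including those that load the data. For $1\le T\le S\le m$, we give a circuit on $\tO(S)$ record-sized registers that lists all anomalies, if there are at most $T$, using
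$\tO(m^{3/2}/\sqrt S+m^{7/6}+m\sqrt T)$
record-sized operations. The hidden factors are polynomial in $\log m$ and the neighborhood size $k$. The circuit runs many Grover searches together and adds to each a vector that cancels most of its work by interference. We prove that all three terms are necessary up to logarithmic factors, for every fixed $k$ and every fixed threshold above one. The lower bound assumes a black-box metric and a gate list that is fixed before the circuit runs; this list may depend arbitrarily on the data records. In this setting, detecting one anomaly has exponent $2$ classically, $1$ with QRAM, and exactly $7/6$ without it.
\end{abstract}
\maketitle

\section{Introduction}

Many quantum machine learning algorithms are built on Grover search \cite{Grover} and read their classical input through a QRAM \cite{GLM}. An access is usually counted as one step. When it is built from ordinary gates, however, its cost is essentially the size of the whole table \cite{JR}, which is more than the search saves. It is therefore important to know how much of a speedup survives once data loading is paid for, and how many qubits this takes.

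Unsupervised anomaly detection is a natural test case. The LOF algorithm of Breunig et al.\ \cite{LOF} flags a point whose local density is much lower than that of its neighbors. For a general distance it needs about $m^2$ comparisons. Its input consists of only $m$ records, so there is room for a speedup even if every record must be read.

Quantum anomaly detection was studied by Liu and Rebentrost \cite{LR}. In 2023, Guo et al.\ \cite{Guo} gave a quantum LOF algorithm with QRAM and running time $O(km^{3/2}\log(mn)/\varepsilon^2)$, for dimension $n$ and accuracy $\varepsilon$. Without QRAM, the parallel lookups of Beals et al.\ \cite{Beals} let $m$ searches share their memory accesses, which yields all neighborhoods in $\tO(m^{3/2})$ operations. We know of no earlier QRAM-free algorithm with a smaller exponent. The batched geometric searches of Elbassioni and Ray \cite{ER} keep a coherent input oracle. On the side of lower bounds, Cho et al.\ \cite{Cho} treat search with a small QRAM by limiting the number of list elements that a query may contain. Related tradeoffs are known for bounded-round communication \cite{BGKMT} and for label-symmetric query algorithms \cite{MZ}. These do not apply to circuits into which the data have been compiled.

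In this paper we determine, up to logarithmic factors, the number of gates that such circuits need for LOF detection with a black-box metric and fixed $k$. With $S$ registers and at most $T\le S$ anomalies, it is
\begin{equation}\label{eq:main}
G(m,S,T)=\frac{m^{3/2}}{\sqrt S}+m^{7/6}+m\sqrt T .
\end{equation}
Thus about $m^{2/3}$ registers suffice to find up to $m^{1/3}$ anomalies in $\tO(m^{7/6})$ operations. This exponent is smaller than the one obtained with QRAM in Ref.~\cite{Guo}, and further qubits do not reduce it. For $T\ge m^{1/3}$ and enough qubits, QRAM gives no polynomial advantage at all. Unlike Ref.~\cite{Guo}, we evaluate distances in full, so our gate count is linear in the dimension. We do not optimize the dependence on $k$.

The algorithm runs many short Grover searches side by side \cite{Zalka}. Each remains close to its initial state. We add to that state a precomputed vector, the \emph{catalyst}, which leaves the search unchanged but cancels the amplitude entering almost every part of the neighbor computation. Only the small deviation from the initial state is processed in full. Catalysts come from the theory of transducers \cite{BY,BJY}, where they serve in the analysis and are not prepared. Here preparing them accounts for the term $m^{7/6}$. A different way to share data loading among parallel searches is given in Ref.~\cite{HKW}.

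Section~\ref{sec:review} recalls the LOF and states the results. Section~\ref{sec:alg} gives the algorithm and its complexity, Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:concl} concludes.

\section{Review of the LOF algorithm and the circuit model}\label{sec:review}

\subsection{Definitions}

The data set $X=(x^1,\dots,x^m)$ consists of distinct $w$-bit records, where $\log m\le w\le m^{O(1)}$. The distance $d(x,y)$ between distinct records is a positive integer of $O(\log m)$ bits.

\textbf{Definition 1}: The neighborhood $N_k(x)$ consists of the $k$ records of $X\setminus\{x\}$ nearest to $x$, with ties broken by index. The largest of their distances to $x$ is $d_k(x)$.

\textbf{Definition 2}: The local reachability density and the local outlier factor \cite{LOF} are
\begin{equation}
lrd_k(x)=\Big(\frac1k\sum_{y\in N_k(x)}\max\{d_k(y),d(x,y)\}\Big)^{-1},\qquad
LOF_k(x)=\frac1k\sum_{y\in N_k(x)}\frac{lrd_k(y)}{lrd_k(x)} .
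\end{equation}

\textbf{Definition 3}: Given a rational threshold $\delta$ of $O(\log m)$ bits, $x$ is an \emph{anomaly} if $LOF_k(x)\ge\delta$. The \emph{listing problem} is to output the set of anomalies with probability at least $2/3$, under the promise that there are at most $T$.

\subsection{Circuit model and results}

A randomized classical \emph{compiler} reads $X$, evaluates no distances, and writes down a list of gates. Each gate is either an elementary gate, taken from a fixed finite universal set, or a \emph{distance gate}
\begin{equation}
\ket{x}\ket{y}\ket{z}\mapsto\ket{x}\ket{y}\ket{z\oplus d(x,y)} .
\end{equation}
The gates are applied to $\ket{0\cdots0}$, all qubits are measured, and the answer is read off classically. The distance gate acts on records, not on indices, so the circuit has to fetch the records itself.

A \emph{word} is $O(w)$ qubits. An \emph{operation} is one distance gate or $O(w)$ elementary gates. The symbols $\tO$ and $\tOm$ hide factors polynomial in $k$ and $\log m$.

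\begin{theorem}\label{thm:upper}
For $1\le T\le S\le m$ and any distance $d$, the listing problem is solved by a circuit with $\tO(G(m,S,T))$ operations on $\tO(S)$ words.
\end{theorem}

For points in $\mathbb R^n$ with $O(\log m)$-bit coordinates and rounded Euclidean distances, an operation costs $\tO(n)$ elementary gates. The circuit then has $\tO(n\,G(m,S,T))$ gates and uses no oracle.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\delta>1$. For some record length $w=O(\log m)$ the following holds for all $1\le S,T\le m$. Suppose that a compiler produces circuits with at most $G$ gates on at most $Sw$ qubits, and that they solve the listing problem for every data set and every metric satisfying the promise. Then $G=\tOm(G(m,S,T))$.
\end{theorem}

For comparison, with QRAM one score takes $\tO(\sqrt m)$ operations by minimum finding \cite{DH}. Grover search over the points then solves the listing problem in $\tO(m\sqrt T)$ operations. Section~\ref{sec:lower} also shows that this is optimal with QRAM, and that classical algorithms need $\Omega(m^2)$ distance evaluations.

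\section{Quantum LOF algorithm without QRAM}\label{sec:alg}

The algorithm has an integer parameter $p$ with $T\le p\le m$ and consists of three steps.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 1}\quad Listing the anomalies without QRAM\\
\midrule
\textbf{Input:} The data set $X$ and the parameters $k,\delta,T,p$.\\
Step 1: Set aside the records that many points need. Spread the data over a random tree.\\
Step 2: Prepare $\tO(p)$ copies of the uniform superposition, each with a catalyst.\\
Step 3: Apply $O(\sqrt{m/p})$ Grover iterations to all copies and check the resulting indices.\\
\textbf{Output:} The anomalies.\\
\bottomrule
\end{tabular}
\end{center}

``With high probability'' means with failure probability at most $m^{-c}$, where the constant $c$ can be taken as large as needed. Computing, copying and uncomputing makes a subroutine with such an error usable on superpositions. We treat these subroutines, and rotations approximated over the gate set, as exact, since there are only polynomially many. We first develop three tools.

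\textbf{Definition 4}: A \emph{program of size $K$} processes a point $x$ in at most $K$ rounds and keeps a \emph{log} $\Lambda$, initially empty. Round $r$ has a predicate $P_r(x,\Lambda,y)$ that depends on $\Lambda$ only through entries from earlier rounds. The records $y\in X$ that satisfy it are the \emph{hits} of $x$, and the pairs $(r,y)$ are added to the log. Every $x\in X$ must have at most $K$ hits in total. A final predicate $\chi(x,\Lambda)$ gives the verdict. All predicates cost $\tO(1)$ operations. Records carry their index and $O(\log m)$ bits of labels chosen by the compiler.

\begin{lemma}\label{lem:program}
With high probability over the labels, a program of size $K=\tO(1)$ decides whether $LOF_k(x)\ge\delta$.
\end{lemma}

\begin{proof}
We use the usual hierarchy of random samples. Let $X_{\lceil\log m\rceil}=X$, and let $X_{l-1}$ keep each element of $X_l$ independently with probability $1/2$. To find $N_k(z)$, order the records other than $z$ by distance to $z$ and then by index. Round $l=0,1,\dots,\lceil\log m\rceil$ reports the elements of $X_l\setminus\{z\}$ up to and including the $k$th element of $X_{l-1}\setminus\{z\}$. It reports all of them if $l=0$ or there is no such element. The next round can read its cutoff from the log, and the last report contains $N_k(z)$.

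With high probability $|X_0|=O(\log m)$. A later round has more than $h$ hits only if fewer than $k$ of the first $h$ elements of $X_l\setminus\{z\}$ were kept. For a suitable $h=O(k+\log m)$, with high probability this happens for no $z$ and $l$. Finally, $LOF_k(x)$ is determined by the neighborhoods of $x$, of its neighbors, and of their neighbors. We find these $1+k+k^2$ neighborhoods in turn and evaluate the score in exact rational arithmetic.
\end{proof}

A \emph{state} is a triple $s=(i,x^i,\Lambda)$, with $\Lambda$ stored in sorted order. It is \emph{valid} for round $r$ if $\Lambda$ consists of all hits of $x^i$ in earlier rounds and some of its hits in round $r$. For a list $Y$ of records, the \emph{toggle} $\pi_Y$ replaces $\Lambda$ by its symmetric difference with the round-$r$ hits in $Y$. It is an involution on valid states and does not change which records are hits. For disjoint lists, $\pi_{Y\cup Y'}=\pi_Y\pi_{Y'}$.

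The next lemma adapts the recursive amplification that Aaronson and Ambainis used for spatial search \cite{AA}.

\begin{lemma}\label{lem:pair}
Given $b$ states and $b$ records in registers, and a predicate of cost $\tO(1)$, one can decide with high probability whether some state--record pair satisfies it, using $\tO(b)$ operations and words.
\end{lemma}

\begin{proof}
Pad both lists to length $3^h$. We define a circuit $A_l$ for lists of length $3^l$. The circuit $A_0$ writes the predicate into a flag qubit. For $l\ge1$, choose a third of each list in uniform superposition, copy these thirds to fresh registers, and run $A_{l-1}$ on them. One round of amplitude amplification \cite{BHMT} applied to this procedure gives $A_l$. Its workspace has $\tO(3^l)$ words. Its cost satisfies $C_l=3C_{l-1}+\tO(3^l)$, so $C_h=\tO(b)$.

If no pair satisfies the predicate, the flag is never set. If exactly one does, the flagged amplitude satisfies $\alpha_0=1$ and
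\[
\alpha_l=\sin\big(3\arcsin(\alpha_{l-1}/3)\big)=\alpha_{l-1}\big(1-\tfrac4{27}\alpha_{l-1}^2\big).
\]
Since $(1-z)^{-2}\le1+3z$ on $[0,4/27]$, we get $\alpha_l^{-2}\le\alpha_{l-1}^{-2}+4/9$, and hence $\alpha_h^2\ge1/(h+1)$. If several pairs satisfy the predicate, random hash constraints on their positions leave exactly one with probability $\Omega(1/(h+1))$ \cite{VV}. We draw the hash seeds with Hadamard gates and repeat $\tO(1)$ times.
\end{proof}

\begin{lemma}\label{lem:batch}
Consider $a$ registers, some of which are flagged as active and hold valid states. Let $Y$ be a list of $\sigma\ge1$ records, either known to the compiler or held in registers. Suppose that at most $t$ active states have a hit in $Y$, where $1\le t\le a$. Then $\pi_Y$ can be applied to all active states with
\[
\tO\big(a+\sigma+\sqrt{at\sigma}\big)
\]
operations and $\tO(a)$ work words. For each basis input, the circuit is correct with high probability over fresh coins of the compiler.
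\end{lemma}

\begin{proof}
Put $b=\min\{a,\sigma,\lfloor\sqrt{a\sigma/t}\rfloor\}$, $g=\lceil a/b\rceil$ and $h=\lceil\sigma/b\rceil$, so that $gh\ge t$. Assign the registers to $g$ groups and the positions of $Y$ to $h$ blocks, independently and uniformly. By Chernoff bounds, with high probability all groups and blocks have size $O(b+\log m)$, and each group contains $O(t/g+\log m)$ active states with hits. Each state has at most $K$ hits. So with high probability each group hits only $O(K\log m)$ records in each block.

Now treat each group and block in turn. Load the block, and list the records that the group hits by $O(K\log m)$ binary searches with Lemma~\ref{lem:pair}. Every active state tests these few records and toggles its hits. As the hits have not changed, we can then uncompute the list and unload the block. The total cost is $gh\cdot\tO(b)=\tO(a\sigma/b)$, which is the claimed bound.
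\end{proof}

We also use Theorem~5 of Ref.~\cite{Beals}: reversible sorting performs $a$ simultaneous lookups in a table of $a$ words with $\tO(a)$ operations and words. Cutting $X$ into such tables, we can load $x^i$ for $a$ indices with $\tO(m+a)$ operations and $\tO(a)$ words. Lemma~\ref{lem:batch} with $t=a$ then runs the whole program on these indices with
\begin{equation}\label{eq:direct}
\tO(m+a\sqrt m)
\end{equation}
operations and $\tO(a)$ words. We call this \emph{direct evaluation}.

\subsection{Quantum process of balancing the hits}

A fixed circuit must know in advance how much work each part of the data will cause. We therefore deal separately with records that are hits of many points.

\subsubsection{Step details}

(1.1) Sample $O(p\log m)$ random indices and evaluate them directly. Sort the records in their logs and blank out duplicates. This gives a list $H$ of $\tO(p)$ \emph{hubs}, which stays in registers.

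(1.2) Split every round in two. The \emph{hub round} reports the hits in $H$. The \emph{main round} reports the hits in $X$ that the hub round did not report, a condition that can be read from the log. The number of hits and the verdict are unchanged.

(1.3) Take a complete binary tree of depth $D$, where $p/(2T)<2^D\le p/T$. The compiler labels each record with an independent random leaf. We identify a node $J$ with the list of records below it.

\subsubsection{Complexity analysis}

By Eq.~\eqref{eq:direct}, this step costs $\tO(m+p\sqrt m)$ operations. Let $q(y)$ be the fraction of points that have $y$ as a hit in some round, so that $\sum_yq(y)\le K$. With high probability, $H$ contains every $y$ with $q(y)>1/p$. Apply Chernoff bounds to the leaf labels and use $2^D\le p$. With high probability, every node $J$ of depth $l$ satisfies
\begin{equation}\label{eq:balance}
|J|=\tO(m/2^l),\qquad \rho(J):=\sum_{y\in J\setminus H}q(y)=O\Big(\frac K{2^l}+\frac{\log m}p\Big)=\tO(2^{-l}).
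\end{equation}
In any main round, the fraction of points with a hit in $J$ is at most $\rho(J)$.

\subsection{Quantum process of preparing the catalysts}

\subsubsection{Step details}

A \emph{lane} is a register with basis $\ket{s,\ell}$, where $s$ is a state and $\ell$ is a \emph{location}. The locations are the port $\circ$, an idle location, and one location for each main round and internal node. Fix a main round, and denote its locations by the nodes themselves. At these locations and at the port we consider only states valid for this round. Let $\Loc(J)$ consist of the port and the internal nodes in the subtree of $J$, including $J$ if it is internal.

Let $\Pi_Y^\ell$ apply $\pi_Y$ when the location is $\ell$. Put $\theta=1/\sqrt{D+1}$, and let $V_J$ be the rotation
\begin{equation}
\ket{s,\circ}\mapsto\cos\theta\ket{s,\circ}+\sin\theta\ket{s,J},\qquad
\ket{s,J}\mapsto-\sin\theta\ket{s,\circ}+\cos\theta\ket{s,J}.
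\end{equation}
At a leaf, set $F_J=\Pi_J^\circ$ and $c_J(s)=0$. At an internal node with children $J'$ and $J''$, set
\begin{align}
F_J&=V_J^{-1}\,F_{J''}F_{J'}\,\Pi_J^J\,V_J,\label{eq:F}\\
c_J(s)&=\begin{cases}
\cot\theta\,\ket{s,J}&\text{if $s$ has no hit in $J$,}\\
-\tan\theta\,\ket{s,J}+\sec\theta\,\big(c_{J'}(s)+c_{J''}(\pi_{J'}s)\big)&\text{otherwise.}
\end{cases}\label{eq:c}
\end{align}
Equation~\eqref{eq:F} offers two ways to apply $\pi_J$: at location $J$, or by descending to the children. The first is cheap when few lanes there have a hit, and the second is cheap when few lanes descend. The vector $c_J(s)$ steers the amplitude into the cheap branch.

\begin{lemma}\label{lem:cancel}
(a) We have $F_J\ket{s,\circ}=\ket{\pi_Js,\circ}$. Moreover, $F_J$ preserves the subspace with locations in $\Loc(J)\setminus\{\circ\}$ and is the identity outside $\Loc(J)$.

(b) Apply $F_{\rm root}$ to $\ket{s,\circ}+c_{\rm root}(s)$. If $s$ has no hit in the parent of $J$, the component in $\Loc(J)$ is zero when $F_J$ starts. If $s$ has a hit in an internal node $J$, the component at location $J$ is zero when $\Pi_J^J$ is applied.
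\end{lemma}

\begin{proof}
(a) By induction, $F_{J''}F_{J'}\Pi_J^J$ applies $\pi_J$ to both terms of $V_J\ket{s,\circ}$, and $V_J^{-1}$ recombines them. No factor of $F_J$ acts outside $\Loc(J)$. Since $F_J$ is unitary and maps the port subspace onto itself, it also preserves the orthogonal complement.

(b) Let $s_J$ be $s$ toggled on the leaves that precede $J$, and let $l$ be the depth of $J$. We claim that when $F_J$ starts, the component in $\Loc(J)$ is
\[
\sec^l\theta\,\big(\ket{s_J,\circ}+c_J(s_J)\big)
\]
if $J$ is the root or $s$ has a hit in its parent, and is zero otherwise. We pass from a node to its children using
\begin{equation}\label{eq:steer}
V_J\big(\ket{s,\circ}+\cot\theta\ket{s,J}\big)=\csc\theta\,\ket{s,J},\qquad
V_J\big(\ket{s,\circ}-\tan\theta\ket{s,J}\big)=\sec\theta\,\ket{s,\circ}.
\end{equation}
If $s$ has no hit in $J$, then after $V_J$ there is no amplitude at the port or below $J$, so both children receive zero. If $s$ has a hit in $J$, the second identity empties location $J$ and gives the claim for $J'$. By (a), $F_{J'}$ leaves $\sec^{l+1}\theta\,\ket{\pi_{J'}s_J,\circ}$ at the port and does not touch the subtree of $J''$. This gives the claim for $J''$, and both assertions follow.
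\end{proof}

Let $F$ run all rounds in order, using $\Pi_H^\circ$ for a hub round and $F_{\rm root}$ for a main round. Write $\ket i$ for $\ket{(i,x^i,\emptyset),\circ}$. Let $c_i$ be the sum over the main rounds of $c_{\rm root}(s)$, where $s$ is the state of the program on $x^i$ at the start of that round.

The locations in $c_i$ are roots or children of nodes containing a hit, so there are at most $K(2D+1)$. Each occurs with a single state. Since $\cos^D\theta\ge1/2$, each coefficient has absolute value at most $2\cot\theta\le2\sqrt{D+1}$. Put
\[
W=1+4K(2D+1)(D+1)=\tO(1),
\]
and add to $c_i$ a multiple of $\ket{(i,x^i,\emptyset),\mathrm{idle}}$ so that $\|c_i\|^2=W-1$. Define
\begin{equation}
u=\frac1{\sqrt m}\sum_i\ket i,\qquad c=\frac1{\sqrt m}\sum_ic_i,\qquad \Psi=\frac{u+c}{\sqrt W}.
\end{equation}
We prepare $\Psi$ in each of $N=\lceil46\,pW\ln m\rceil$ lanes as follows.

(2.1) Put each index $i$ in uniform superposition. By direct evaluation, write $x^i$ and its final log to an auxiliary register.

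(2.2) Controlled on that register, prepare $(\ket i+c_i)/\sqrt W$. First rotate the location register, and then write the state that belongs to each location.

(2.3) Uncompute the auxiliary register, which is a function of $i$ alone.

\subsubsection{Complexity analysis}

The final log contains the hits and their leaf labels, so it determines the $\tO(1)$ terms of $c_i$. Hence step (2.2) costs $\tO(1)$ operations per lane. By Eq.~\eqref{eq:direct}, the total is $\tO(m+p\sqrt m)$ operations on $\tO(p)$ words.

\subsection{Quantum process of searching for anomalies}

\subsubsection{Step details}

Let $Z$ flip the sign of port states with verdict $\chi=1$, and put $M=F^{-1}ZF$. By Lemma~\ref{lem:cancel}(a), $F\ket i$ is the final state of the program at the port, and $Fc$ has no port component. Therefore $M\ket i=-\ket i$ for anomalies, $M\ket i=\ket i$ for other points, and $Mc=c$.

(3.1) Apply $M$ to every lane.

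(3.2) In every lane, apply $2uu^\dagger-I$ at the port and the identity elsewhere. To do so, erase $x^i$ by a lookup, reflect the index register controlled on the location, and restore $x^i$.

(3.3) Perform (3.1) and (3.2) a total of $R$ times, where $R\ge0$ is the largest integer with $2R+1\le\sqrt{m/p}$.

(3.4) Evaluate all $N$ indices directly, measure, and output those that are anomalies.

Suppose there are $T_0\le T$ anomalies, and let $\varphi=\arcsin\sqrt{T_0/m}$. After $j$ iterations every lane is in the state $(u_j+c)/\sqrt W$, where $u_j$ is the usual $j$th Grover iterate of $u$. For $j<R$,
\begin{equation}\label{eq:close}
\|u_j-u\|,\ \|Mu_j-u\|\ \le\ 2R\varphi\ \le\ \epsilon:=\frac\pi2\sqrt{T/p}.
\end{equation}
Also $(2R+1)\varphi\le\pi/2$ and $2R+1\ge\frac13\sqrt{m/p}$. Each anomaly thus has amplitude $\sin((2R+1)\varphi)/\sqrt{T_0}\ge2/(3\pi\sqrt p)$ in $u_R$, and it appears in a given lane with probability at least $1/(23pW)$. With probability at least $1-1/m$, all anomalies appear. Step (3.4) rejects every other point.

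\subsubsection{Complexity analysis}

Step (3.2) costs $\tO(m)$ operations and step (3.4) costs $\tO(m+p\sqrt m)$. The saving occurs in step (3.1).

\begin{lemma}\label{lem:iterate}
On the states that occur in step (3.1), $M^{\otimes N}$ can be applied, with arbitrarily small inverse-polynomial error, using $\tO(m+\sqrt{mpT}+p^{3/2})$ operations and $\tO(p)$ words.
\end{lemma}

\begin{proof}
It suffices to implement $F^{\otimes N}$ when every lane is in the state $(u'+c)/\sqrt W$, where $u'$ is a unit vector in the span of the $\ket i$ and $\|u'-u\|\le\epsilon$. Indeed, the forward pass is the case $u'=u_j$. Since $ZF(u_j+c)=F(Mu_j+c)$, the backward pass is the inverse of the case $u'=Mu_j$. A hub round costs $\tO(p^{3/2})$ by Lemma~\ref{lem:batch} with $a=t=N$. Consider a main round.

\emph{Counts.} At every instant of $F^{\otimes N}$ the lanes are in a product state. The state of one lane is the image of $\Psi$ plus a vector of norm at most $\epsilon/\sqrt W$. In the image of $\Psi$, different indices $i$ stay orthogonal and have weight $1/m$ each. Lemma~\ref{lem:cancel}(b) therefore gives two bounds.
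\begin{itemize}
\item When $F_J$ starts, for $J$ other than the root, a lane is in $\Loc(J)$ with probability at most $2\rho(\text{parent of }J)+2\epsilon^2/W$.
\item When $\Pi_J^J$ is applied, a lane is at location $J$ and has a hit in $J$ with probability at most $\epsilon^2/W$.
\end{itemize}
Now use Eqs.~\eqref{eq:balance} and \eqref{eq:close}, the inequality $T\le p/2^D$, and Chernoff bounds. With high probability, the number of lanes of the first kind at a node of depth $l$ is at most $a_l=\tO(p/2^l)$. The number of the second kind is at most $t=\tO(T)$. We may take $N=a_0\ge a_1\ge\dots\ge a_D\ge t$, and $a_D=\tO(T)$.

\emph{Circuit.} The circuit for a node $J$ of depth $l$ acts on $a_l$ lane registers. At a leaf it applies Lemma~\ref{lem:batch}, allowing all $a_D$ registers to have hits. At an internal node it follows Eq.~\eqref{eq:F}. The rotations act on every register, and $\Pi_J^J$ is applied by Lemma~\ref{lem:batch} with the bound $t$. For each child, a reversible sorting network moves the lanes in $\Loc(\text{child})$ to the front. We run the child's circuit on the first $a_{l+1}$ registers and then undo the sort. This erases the comparison bits, because the child's circuit preserves the membership of each lane in $\Loc(\text{child})$.

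Excluding recursive calls, a node of depth $l$ costs
\[
\tO\big(a_l+|J|+\sqrt{a_lT|J|}\big)=\tO\big(2^{-l}(m+\sqrt{mpT})\big)
\]
operations and $\tO(a_l)$ words. Summing over the nodes and rounds, and reusing workspace, gives the claimed cost.

\emph{Error.} In both our circuit and $F^{\otimes N}$, insert at each of the instants above the projector onto basis states that respect the count. These projectors commute with permutations of the lanes. By induction on the tree, the two projected computations coincide as long as the calls to Lemma~\ref{lem:batch} are correct. The input to a call is independent of the coins of that call, so the expected weight on which it fails is an arbitrarily small inverse polynomial. So is the weight that each projector removes in $F^{\otimes N}$. There are polynomially many steps. Hence the common projected vector has norm close to one, and both unprojected computations end close to it.
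\end{proof}

\subsection{The total complexity}

\begin{table}[h]
\caption{Operations used by Algorithm 1. Every step uses $\tO(p)$ words.}\label{tab:cost}
\begin{tabular}{ll}
\toprule
Step & Operations\\
\midrule
Steps 1, 2 and (3.4)\qquad & $\tO(m+p\sqrt m)$\\
Steps (3.1)--(3.3) & $\tO\big(\sqrt{m/p}\,(m+\sqrt{mpT}+p^{3/2})\big)$\\
Total & $\tO(p\sqrt m+m^{3/2}/\sqrt p+m\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cost} collects the costs. Choose $p=\min\{S,\max\{T,\lceil m^{2/3}\rceil\}\}$. Then $p\sqrt m=O(m^{7/6}+m\sqrt T)$ and $m^{3/2}/\sqrt p\le m^{3/2}/\sqrt S+m^{7/6}$. This proves Theorem~\ref{thm:upper}.

The LOF entered only through Lemma~\ref{lem:program}. The same upper bound therefore holds for every rule given by a program of size $\tO(1)$, such as the distance-based rule $d_k(x)\ge\delta$.

\section{Lower bounds}\label{sec:lower}

We prove the three terms of Theorem~\ref{thm:lower} separately. Throughout, $k$ and $\delta$ are fixed and $m$ is large.

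\subsection{The hard instances}

Let $v=10\lceil\log m\rceil$. Some $w$-bit strings encode triples $(j,\mu,e)$ with $j,e\in[m]$ and a \emph{tag} $\mu\in\{0,1\}^v$. Those with the same $(j,\mu)$ form a \emph{cluster}. All other strings are \emph{singles}, and they include encodings of the pairs $(i,\lambda)\in[m]\times\{0,1\}^v$. Put $a=\lfloor m/(2k+3)\rfloor$. The data set consists of $a$ singles $(i,\lambda_i)$ and at least $k+1$ records from each of $2a$ clusters $(j,\mu_j)$.

A metric on all strings is specified by a set of \emph{links}. Each link joins a single to a cluster, and no single has two links. We use two families.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & \ same cluster\ & \ linked\ & \ two singles\ & \ otherwise\ \\
\midrule
Family I & $4$ & $\gamma-1$ & $\gamma+1$ & $\gamma$\\
Family II & $1$ & $\gamma-2$ & $\gamma-1$ & $\gamma$\\
\bottomrule
\end{tabular}
\end{center}
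In Family I, $\gamma=\lceil4\delta\rceil\ge5$. In Family II there is at most one link, and $\gamma\ge4$ is an integer with $\gamma-2\ge\delta>(\gamma-1)/(\gamma-2)$. In both families, members of a cluster have equal distances to every other string. The last three entries of each row are at least the first, and are within a factor two of each other. So the triangle inequality holds.

Cluster records have score $1$. In Family I, linked singles have score $(\gamma-1)/4<\delta$ and unlinked singles have score $\gamma/4\ge\delta$. In Family II, a linked single has score $\gamma-2$ and the others have score at most $(\gamma-1)/(\gamma-2)$. Thus \emph{the anomalies are the unlinked singles in Family I and the linked single in Family II}. Family II is unstructured search over $2a^2$ possible links, which gives the classical bound $\Omega(m^2)$.

We may assume $G\le m^2$. A gate is then described by $\beta=O(\log^2m)$ bits, and we take $\beta\ge10\log m$. A \emph{segment} is a list of consecutive gates. If two metrics obeying the promise have different anomalies, the final states are at distance at least $1/3$ on average over the compiler's coins.

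For a possible link $e$, let $Q_e$ project onto the inputs of a distance gate that consist of the single of $e$ and a member of its cluster. These projectors are mutually orthogonal. Adding $e$ changes the gate only on the range of $Q_e$.

\begin{lemma}\label{lem:hybrid}
Fix a set of links and a segment of $g$ gates. Let $\Delta_e$ be the change in its unitary when a further link $e$ is added. Then $\sum_e\Delta_e^\dagger\Delta_e\preceq4g^2I$ and $\sum_e\Delta_e\Delta_e^\dagger\preceq4g^2I$.
\end{lemma}

\begin{proof}
This is the hybrid argument of Ref.~\cite{BBBV}. For a unit vector $\phi$, let $\phi_\tau$ be the state before the $\tau$th distance gate, without the further link. Then $\|\Delta_e\phi\|^2\le(2\sum_\tau\|Q_e\phi_\tau\|)^2\le4g\sum_\tau\|Q_e\phi_\tau\|^2$. Summing over $e$ gives the first bound. The second follows by applying it to the inverse segment.
\end{proof}

\subsection{The term $m\sqrt T$}

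We use a special case of Ambainis's bound \cite{Amb}. Suppose that a bipartite graph joins inputs that differ in one bit and have different answers. If its two sides have minimum degrees $d_1$ and $d_2$, then $\Omega(\sqrt{d_1d_2})$ queries are needed.

Fix the tags in Family I. A distance gate is simulated by $O(1)$ queries to the $a\times2a$ matrix of links. Let $T'=\min\{T,\lfloor a/2\rfloor\}$. Join each matrix with $T'-1$ unlinked singles to those obtained from it by removing one link. The degrees are at least $a/2$ and $2aT'$, so $G=\Omega(m\sqrt T)$. This argument counts only distance gates, so it also holds with QRAM.

\subsection{The term $m^{7/6}$}

We use Family I, with arbitrary tags $\lambda_i$. For $f:[a]\to[2a]$, link single $i$ to cluster $f(i)$; there is then no anomaly. Write $f-i$ for the instance with the link of $i$ removed, and $f[i\to j]$ for the one with that link moved to $j$. Put $g=\lfloor m/\log^2m\rfloor$ and $\eta=1/m$.

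The idea is that a segment of $g$ gates has access to too few tags to tell a missing link from a moved one. It can notice that a link is missing only to the extent that the computation depends on where the link is, and this dependence grows slowly.

\begin{lemma}\label{lem:missing}
There are tags $\mu_1,\dots,\mu_{2a}$ such that, for every list $U$ of at most $g$ gates, all $f$ and $i$, and every unit vector $\phi$,
\begin{equation}\label{eq:missing}
\|(U_f-U_{f-i})\phi\|^2\le8\,\E_{j\in[2a]}\|(U_f-U_{f[i\to j]})\phi\|^2+8\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose the tags uniformly. Fix $U$, $i$ and the values of $f$ away from $i$. Call a cluster \emph{free} if it is not one of these values, so at least $a$ clusters are free. Regard $\Delta_j=U_{f[i\to j]}-U_{f-i}$ as an operator on the $O(wg)$ qubits that $U$ touches. Let $P_j$ project onto its left singular vectors with singular value at least $\eta$. Then $P_j\preceq\eta^{-2}\Delta_j\Delta_j^\dagger$ and $\|(I-P_j)\Delta_j\|\le\eta$.

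Condition on the tags of the clusters that are not free. For free $j$, the projector $P_j$ depends only on $\mu_j$, and Lemma~\ref{lem:hybrid} gives $\E P_j\preceq4m^42^{-v}I$. The matrix Chernoff bound \cite{Tropp} states that independent projectors on a space of dimension $\mathcal D$, with $\|\sum_j\E P_j\|\le\nu\le L$, satisfy
\[
\Pr\Big[\Big\|\sum_jP_j\Big\|\ge L\Big]\le\mathcal D\,(\mathrm e\nu/L)^L .
\]
Take $L=a/2$ and $\nu=8am^42^{-v}$. The right side is at most $2^{O(m)}m^{-2a}$. There are at most $2^{O(\beta g)}a(2a)^a\le2^{O(m)}m^a$ choices of $U$, $i$ and $f$. Hence some choice of tags gives $\|\sum_{j\text{ free}}P_j\|\le a/2$ for all of them.

For any vector $z$ we have $\|(I-P_j)z\|\le\|z-\Delta_j\phi\|+\eta$. Therefore
\[
\frac a2\|z\|^2\le\sum_{j\text{ free}}\|(I-P_j)z\|^2\le4a\,\E_j\|z-\Delta_j\phi\|^2+4a\eta^2 .
\]
Taking $z=(U_f-U_{f-i})\phi$ proves the lemma.
\end{proof}

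Fix these tags. The lemma covers all gate lists, so it covers those that the compiler writes after reading the data. Let $\psi_f$ be the state of the circuit at a given time on instance $f$. With $f$ and $j$ uniform, define
\[
\mathcal A=\sum_i\E\|\psi_f-\psi_{f-i}\|^2,\qquad
\mathcal B=\sum_i\E\|\psi_f-\psi_{f[i\to j]}\|^2 .
\]
Both are initially zero. Fix the compiler's coins so that $\mathcal A\ge a/9$ at the end.

We first bound $\mathcal B$. Elementary gates do not change it. Let $f'=f[i\to j]$. The distance gates for $f$ and $f'$ differ only on the ranges of $Q_{ij}$ and $Q_{if(i)}$. So one gate increases $\|\psi_f-\psi_{f'}\|^2$ by at most
\[
4\|Q_{ij}\psi_f\|\,\|Q_{ij}\psi_{f'}\|+4\|Q_{if(i)}\psi_f\|\,\|Q_{if(i)}\psi_{f'}\| .
\]
The two terms have the same expectation, by exchanging $f$ and $f'$. Orthogonality gives
\[
\sum_i\E\|Q_{ij}\psi_f\|^2\le\frac1{2a},\qquad
\sum_i\E\|Q_{ij}\psi_{f'}\|^2=\sum_i\E\|Q_{if(i)}\psi_f\|^2\le1 .
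\]
By Cauchy--Schwarz, each gate adds at most $8/\sqrt{2a}$. Thus $\mathcal B\le8G/\sqrt{2a}$ at all times.

Now cut the circuit into $\lceil G/g\rceil$ segments of at most $g$ gates. If $\psi_f$ is the state entering a segment $U$, then
\[
(U_f-U_{f'})\psi_f=(U_f\psi_f-U_{f'}\psi_{f'})+U_{f'}(\psi_{f'}-\psi_f).
\]
The two terms are controlled by $\mathcal B$ after and before the segment. Together with Eq.~\eqref{eq:missing}, this gives
\[
\sum_i\E\|(U_f-U_{f-i})\psi_f\|^2\le\frac{256\,G}{\sqrt{2a}}+1 .
\]
By the triangle inequality, the segment increases $\sqrt{\mathcal A}$ by at most the square root of this quantity. Hence
\[
\frac{\sqrt a}3\le\Big\lceil\frac Gg\Big\rceil\Big(\frac{256\,G}{\sqrt{2a}}+1\Big)^{1/2}.
\]
This is impossible for $G\le g$. For $G>g$ it gives $G^3=\Omega(g^2m^{3/2})$, so $G=\tOm(m^{7/6})$, whatever the number of qubits.

\subsection{The term $m^{3/2}/\sqrt S$}

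We use Family II with independent uniform tags $\lambda=(\lambda_i)$ and $\mu=(\mu_j)$. Let $\psi$ be the final state with no link, and $\psi^{ij}$ the final state with single $i$ linked to cluster $j$. Fix the compiler's coins so that
\begin{equation}\label{eq:need}
\E\sum_{i,j}\|\psi^{ij}-\psi\|\ge\frac{2a^2}3 .
\end{equation}
We already know that $G=\Omega(m)$. At the cost of a constant factor, pad the circuit so that $G$ is a power of two with $m\le G\le2m^2$.

For a dyadic segment $I$, let $Z_I$ be its description, which has $\beta|I|$ bits. Let $\psi_I$ be the state entering $I$ when there is no link, and let $\Delta_I^{ij}$ be the change in its unitary caused by the link $(i,j)$. For every partition of the circuit into dyadic segments, telescoping gives
\begin{equation}\label{eq:tele}
\|\psi^{ij}-\psi\|\le\sum_I\|\Delta_I^{ij}\psi_I\| .
\end{equation}

A segment can obtain a tag from its own description or from the incoming state. We separate these sources, in the spirit of presampling \cite{Unruh} and random access codes \cite{Nayak}. Call cluster $j$ \emph{exposed} in $I$ if its actual tag has probability greater than $2^{-v/2}$ conditioned on $(Z_I,\lambda,\mu_1,\dots,\mu_{j-1})$. Define exposed singles in the same way, with $\lambda$ and $\mu$ interchanged.

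\begin{lemma}\label{lem:exposed}
(a) With probability at least $1-m^{-5}$, every dyadic segment $I$ has at most $2\beta|I|$ exposed clusters and at most $2\beta|I|$ exposed singles.

(b) Let $E_I$ be the sum of $\|\Delta_I^{ij}\psi_I\|^2$ over the pairs in which $i$ and $j$ are not both exposed in $I$. Then $\E E_I=O(aSw)$.
\end{lemma}

\begin{proof}
(a) Fix a possible description $z$. Given $\lambda$ and the earlier cluster tags, at most $2^{v/2}$ values of $\mu_j$ would count as exposed if $Z_I$ were $z$. Under the unconditioned distribution, $\mu_j$ takes such a value with probability at most $2^{-v/2}$, whatever the earlier tags are. This happens for $h$ indices with probability at most $(2a\,2^{-v/2})^h\le2^{-h}$. Take $h=2\beta|I|$ and sum over the $2^{\beta|I|}$ descriptions to get probability at most $m^{-10}$. The same holds for singles, and there are fewer than $2G$ dyadic segments.

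(b) Fix $i$ and $j$, and condition on $(Z_I,\lambda,\mu_1,\dots,\mu_{j-1})$. Then $\Delta_I^{ij}$ is a function $\Delta_\xi$ of the value $\xi$ of $\mu_j$. On the joint state of $\mu_j$ and $\psi_I$, perform the test with accepting operator
\[
\sum_\xi|\xi\rangle\langle\xi|\otimes\tfrac14\Delta_\xi^\dagger\Delta_\xi ,
\]
where $\xi$ ranges over values of conditional probability at most $2^{-v/2}$. Let $\alpha$ be its acceptance probability. By Lemma~\ref{lem:hybrid}, its acceptance probability on the product of the marginals is $\alpha_0\le2^{-v/2}|I|^2\le4/m$.

By monotonicity of relative entropy, the mutual information between $\mu_j$ and $\psi_I$ is at least the binary relative entropy of $\alpha$ with respect to $\alpha_0$. By the variational formula for relative entropy, the latter is at least $\alpha-\log_2(1+\alpha_0)\ge\alpha-2\alpha_0$. Average over the conditioning and sum over $j$. By the chain rule, the mutual informations add up to that between $\mu$ and $\psi_I$ given $(Z_I,\lambda)$. This is at most the number of qubits, $Sw$. Therefore
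\[
\E\sum_{j\text{ not exposed}}\|\Delta_I^{ij}\psi_I\|^2\le4Sw+O(1).
\]
Sum over $i$, and add the symmetric bound for singles that are not exposed.
\end{proof}

For each pair $(i,j)$, choose the partition in Eq.~\eqref{eq:tele} as follows. Start with the whole circuit, and keep bisecting any segment of length greater than one in which both $i$ and $j$ are exposed. Suppose that the event in Lemma~\ref{lem:exposed}(a) holds. A proper segment $I$ is used only by pairs exposed in its parent, and there are at most $(4\beta|I|)^2$ of them. The same bound holds for the whole circuit, since $2a^2\le G^2$. Each one-gate segment has at most $4\beta^2$ pairs with both ends exposed, and each contributes at most $2$. Cauchy--Schwarz now gives
\[
\sum_{i,j}\|\psi^{ij}-\psi\|\le8\beta^2G+\sum_{I\text{ dyadic}}4\beta|I|\sqrt{E_I}.
\]
The complementary event contributes $o(1)$ to the expectation. Since $\sum_I|I|=G(1+\log G)$, Lemma~\ref{lem:exposed}(b) and Eq.~\eqref{eq:need} yield $a^2=\tO(G\sqrt{aS})$. Hence $G=\tOm(m^{3/2}/\sqrt S)$, which completes the proof of Theorem~\ref{thm:lower}.

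\section{Conclusion}\label{sec:concl}

A polynomial quantum speedup for LOF detection with black-box distances survives when all data loading is done with ordinary gates. For fixed $k$ and $\delta>1$, Eq.~\eqref{eq:main} gives the optimal cost, up to logarithmic factors, for all $1\le T\le S\le m$. Given enough qubits, QRAM is worth a factor of about $m^{1/6}$ for one anomaly, and at most a polylogarithmic factor for $m^{1/3}$ or more.

The catalyst construction applies to any search whose test consists of a few adaptive queries with short answers, so it may be useful for other neighborhood-based learning methods. The lower bounds concern black-box metrics and gate lists fixed in advance. They do not exclude faster algorithms that exploit Euclidean structure or choose later gates from intermediate measurement results. These questions, and the optimal dependence on $k$, remain open.

\end{document}
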